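# THE ARC FLOW FORMULATION FOR THE TRAVELLING SALESMAN PROBLEM IS EXACT AT LEVEL ⌊(n−1)/2⌋

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Level $r$ of Claus's arc flow formulation of the travelling salesman problem (TSP) has a commodity for every set of at most $r$ arcs. We prove that on $n\ge3$ nodes every solution at level $\lfloor (n-1)/2\rfloor$ is a convex combination of tours, whatever the number of assignments it combines. No lower level has this property if $n\ge4$ is even or $n\ge17$ is odd. For these $n$ this determines the Sherali–Adams rank of the directed subtour polytope. In the symmetric problem the same upper bound holds, and it is attained for all sufficiently large even $n$.

## 1. INTRODUCTION

The arc flow formulation (Claus [5]) strengthens the assignment relaxation of the TSP by sending first arcs, then pairs of arcs, and then triples of arcs through the network. The main claim of [5] is that a convex combination of two assignments feasible at level two, or of three assignments feasible at level three, is a convex combination of tours. That paper ends by asking how far the process must be carried in the worst case.

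Such questions have since been studied through the hierarchy of Sherali and Adams [12], which is at least as strong when applied to the subtour polytope. Its rank is the first level that gives the convex hull of the tours. For the directed problem the rank is at least linear in $n$ (Cheriyan, Gao, Georgiou, Singla [3]). For the symmetric problem and the related semidefinite matrix cuts, the rank lies between $\lfloor n/8\rfloor$ and $n+1$ (Cook, Dash [6]). There are also lower bounds on integrality gaps (Cheung [4], Watson [13]) and on the size of any exact linear formulation (Rothvoss [11]). The only earlier upper bounds on the rank that we know are within a constant of $n$, the number of arcs in a tour.

We halve this upper bound and show that the new one is sharp.

* For $n\ge3$, level $\lfloor (n-1)/2\rfloor$ of the arc flow formulation gives exactly the convex hull of the tours, with no restriction on the number of assignments (Theorem 4).
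* For even $n\ge4$ and odd $n\ge17$ the preceding level fails, even in the Sherali–Adams hierarchy (Theorems 5 and 6).
* For the symmetric problem the Sherali–Adams rank is at most $\lfloor (n-1)/2\rfloor$, and for large $n$ it is at least $\lfloor n/2\rfloor-1$ (Theorems 8 and 9).

The claim of [5] itself needs correcting. With the constraints read as in Section 2, an example in the style of [3] refutes it at level two for $n\ge10$ and at level three for $n\ge12$ (Theorem 7). In fact, assuming that only two assignments are combined saves at most two levels.

The upper bound is proved by joining first halves of tours to second halves. Classifying paths by the nodes they visit comes from dynamic programming (Bellman [1], Held, Karp [9]), and cutting a tour in the middle is also a familiar algorithmic device (Gurevich, Shelah [8]). The new point is that the linear constraints force the two halves to fit, although no variable involves more than $\lceil n/2\rceil$ arcs.

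## 2. THE PROBLEM AND FORMULATION

In [5] one seeks a Hamiltonian path from a source $s$ to a sink $t$. We identify these into a single node $o$, and so seek a tour in the complete directed graph on a set $V$ of $n\ge3$ nodes. An *assignment* is a set of arcs with one arc entering and one leaving each node. A *subtour* is a cycle on fewer than $n$ nodes. We write $\delta^-(W)$ and $\delta^+(W)$ for the arcs entering and leaving $W$, and $S+e$ for $S\cup\{e\}$. Arc sets are identified with their incidence vectors.

Level $r$ has a variable $A(S)$ for each set $S$ of at most $r+1$ arcs, with $A(\emptyset)=1$. The arc values are $X_e=A(\{e\})$. Each set $S$ with $|S|\le r$ is a commodity, whose amount is $A(S)$ and whose flow on the arc $e$ is $A(S+e)$. The constraints are as follows, where $S$ in 2.2 and 2.3 ranges over all commodities.

**2.1 Nonnegativity:** $A\ge0$.

**2.2 Continuity at $v$:** for every node $v$,
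$$\sum_{e\in\delta^+(v)}A(S+e)=\sum_{e\in\delta^-(v)}A(S+e)=A(S).$$

**2.3 Flow from the source:** for every $W\subseteq V\setminus\{o\}$ containing the tail of an arc of $S$,
$$\sum_{e\in\delta^-(W)}A(S+e)\ge A(S).$$

We call this system $AF_r$. It is our reading of the constraints of [5], continued to all levels. The symmetry constraints are built into the notation, and the capacity constraints $A(S+e)\le A(S)$ follow from 2.1 and 2.2. By the max-flow min-cut theorem, 2.3 says that the whole commodity can be sent from the source to each of its arcs.

**2.4 Subtour elimination:** the inequality of 2.3 holds for every commodity $S$ and every $\emptyset\ne W\subsetneq V$.

The stronger system 2.1, 2.2, 2.4 is called $SA_r$. It is level $r$ of the Sherali–Adams hierarchy for the subtour polytope (Dantzig, Fulkerson, Johnson [7]). That level is defined by multiplying each constraint by
$$\prod_{e\in S}X_e\prod_{e\in Z}(1-X_e),\qquad S\cap Z=\emptyset,\quad |S|+|Z|\le r, \tag{2.5}$$
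putting $X_e^2=X_e$, and replacing monomials by variables. In the directed problem the factors $1-X_e$ add nothing, because each equals the sum of the variables of the other arcs with the same tail.

A system is *exact* if the vector $X$ of every solution is a convex combination of tours. Every tour gives a solution, and exactness passes to all higher levels.

The following terms let us treat the directed and symmetric problems together.

Give each node two *ports*, those of $o$ being called $s$ and $t$. A *link* is a pair of distinct ports, and a *matching* is a set of disjoint links. A matching forms a multigraph on the nodes with degrees at most two. Loops and pairs of parallel links count as cycles. The matching is a *tour* if this multigraph is one cycle through all the nodes.

A *weighting of order $d$* is a function $z\ge0$ on the matchings with at most $d$ links such that, whenever $|M|<d$ and the port $p$ is not covered by $M$,
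$$\sum_{p'}z(M+pp')=z(M). \tag{2.6}$$
Here $p'$ ranges over the other uncovered ports. The weighting is *subtour free* if it vanishes on every matching that contains a cycle with fewer than $n$ links.

A *prefix* of length $k$ is a matching that forms a path $o,v_1,\dots,v_k$ on distinct nodes and leaves $o$ by the port $s$. A *suffix* is defined in the same way with the port $t$. If $z$ is subtour free and $P$ is a prefix of length $k<\min(d,n-1)$, then
$$z(P)=\sum\{z(P'): P'\supset P\text{ is a prefix of length }k+1\}. \tag{2.7}$$
Indeed, apply (2.6) at the free port of $v_k$, or at $s$ if $k=0$. The only term that is not a prefix closes a short cycle at $t$. The same identity holds for suffixes.

Let $e$ be a link joining two different nodes, neither of them $o$. To *contract* $e$, delete its ports, form one *merged node* from the remaining ports of its two ends, and put $z_e(M)=z(M+e)$. If $z$ is subtour free of order $d$ on $n$ nodes, then $z_e$ is subtour free of order $d-1$ on $n-1$ nodes. Adding $e$ is a bijection from the prefixes ending at the merged node to the original prefixes with last link $e$. The same is true of suffixes.

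## 3. HALF TOUR THEOREMS AND PROOFS

Identities valid on all perfect matchings are known to have derivations of at most twice their degree (Braun et al. [2]). We need one such identity with no loss in degree.

**Theorem 1:** Let $z$ be a weighting of order $d$ and $B$ a matching. Divide the ports not covered by $B$ into two sets $H,H'$ of equal size. For $0\le k\le d-|B|$,
$$\sum_{M\text{ in }H,\ |M|=k}z(B\cup M)=\sum_{M'\text{ in }H',\ |M'|=k}z(B\cup M'),$$
where the sums are over matchings using only ports of the indicated set.

**Proof:** Put $D=d-|B|$. For $i+j\le D$ let $m(i,j)$ be the sum of $z(B\cup M\cup M')$ over matchings $M$ in $H$ with $i$ links and $M'$ in $H'$ with $j$ links.

Fix such a pair with $i+j<D$. Add (2.6) over the uncovered ports of $H$ and subtract it over those of $H'$. Links between $H$ and $H'$ cancel, and the other links occur twice. The right side is $2(j-i)z(B\cup M\cup M')$. Summing over $M,M'$ and dividing by two gives
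$$(i+1)m(i+1,j)+i\,m(i,j)=(j+1)m(i,j+1)+j\,m(i,j). \tag{3.1}$$

Define a linear functional $\Lambda$ on polynomials in $\alpha,\beta$ of degree at most $D$ by $\Lambda\big(\binom\alpha i\binom\beta j\big)=m(i,j)$. Since $\alpha\binom\alpha i=(i+1)\binom\alpha{i+1}+i\binom\alpha i$, equation (3.1) says that $\Lambda((\alpha-\beta)f)=0$ whenever $\deg f<D$. The polynomial $\binom\alpha k-\binom\beta k$ has this form. Hence $m(k,0)=m(0,k)$. ∎

**Theorem 2:** Let $z$ be a subtour free weighting of order $h=\lfloor n/2\rfloor$ on $n\ge2$ nodes.

(a) There are weights $\mu(P,Q)\ge0$ on the pairs of a prefix $P$ and a suffix $Q$, both of length $h$, such that
$$\sum_Q\mu(P,Q)=z(P),\qquad \sum_P\mu(P,Q)=z(Q),$$
and every pair of positive weight has the following property. For even $n$, $P\cup Q$ is a tour. For odd $n$, each node other than $o$ lies on exactly one of $P,Q$.

(b) For every node $v\ne o$,
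$$z(\emptyset)=\sum_{\substack{P\text{ prefix ending at }v\\ |P|\le\lfloor n/2\rfloor}}z(P)\;+\sum_{\substack{Q\text{ suffix ending at }v\\ |Q|\le\lfloor (n-1)/2\rfloor}}z(Q).$$

**Proof:** A set of ports *splits* a node if it contains exactly one of its ports. Call a set of $n$ ports a *half* if it splits $o$ and, in addition, exactly one other node for even $n$, or no other node for odd $n$. The complement of a half is a half, and each half meets $h+1$ nodes.

For a prefix or suffix $P$ of length $h$, let $H(P)$ consist of the ports it covers, together with the free port of its last node if $n$ is odd. This is a half.

Let $H$ be a half containing $s$. A matching in $H$ with $h$ links and no cycle is a tree on the $h+1$ nodes that $H$ meets. Its degrees are at most two, and that of $o$ is one. It is therefore a prefix $P$, and $H(P)=H$. Likewise the cycle free matchings with $h$ links in the complement $H'$ are the suffixes $Q$ with $H(Q)=H'$. Matchings with $h$ links that contain a cycle have weight zero. Thus Theorem 1 with $B=\emptyset$ gives
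$$\sum_{H(P)=H}z(P)=\sum_{H(Q)=H'}z(Q).$$

Call this number $w(H)$. If it is positive, put $\mu(P,Q)=z(P)z(Q)/w(H)$ whenever $H(P)=H$ and $H(Q)=H'$. Give all other pairs weight zero. The sums in (a) are then correct. The stated property follows because $H(P)$ and $H(Q)$ are complementary.

For (b), consider a pair of positive weight. The node $v$ is reached either by $P$ or within the first $\lfloor (n-1)/2\rfloor$ links of $Q$, and not both. By (2.7) the weights of these two cases are the two sums in (b), and the total weight is $z(\emptyset)$. ∎

**Theorem 3:** Let $z$ be a subtour free weighting of order $d=\lceil n/2\rceil$ on $n\ge3$ nodes, with $z(\emptyset)=1$. There is a random tour that contains each link $e$ with probability $z(\{e\})$.

**Proof:** Put $h=n-d$, and read tours from $s$ to $t$. We first construct a random tour that begins with each prefix $P$ of length $d$ with probability $z(P)$, and ends with each suffix $Q$ of length $d$ with probability $z(Q)$.

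For even $n$ this is Theorem 2(a).

For odd $n$, take each link $e$ joining two different nodes other than $o$. The weighting $z_e$ has order $h$ on $2h$ nodes, so Theorem 2(a) gives weights $\mu_e$. In a pair of positive weight, $P$ and $Q$ end at the same node. Keep the pairs for which this is the merged node, and give the tour $P\cup\{e\}\cup Q$ the weight $\mu_e(P,Q)$. Its middle link is $e$. The tours beginning with $P+e$ then have total weight $z_e(P)=z(P+e)$, and the same holds for suffixes. By (2.7) all the weights add up to one.

In both cases (2.7) shows that shorter prefixes and suffixes also occur with the probabilities given by $z$.

Now let $e$ join two different nodes other than $o$. If $e$ is in the tour, it is either among the first $d$ links or among the last $h$, and not both. Its probability is therefore
$$\sum_{\substack{P\text{ prefix with last link }e\\ |P|\le d}}z(P)\;+\sum_{\substack{Q\text{ suffix with last link }e\\ |Q|\le h}}z(Q),$$
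where a suffix is read from $t$. Apply Theorem 2(b) to $z_e$ and the merged node. Since $\lfloor (n-1)/2\rfloor=d-1$ and $\lfloor (n-2)/2\rfloor=h-1$, this expression equals $z_e(\emptyset)=z(\{e\})$.

A link joining $o$ to another node is itself a prefix or a suffix, so its probability is correct. A loop has weight zero and is in no tour. ∎

**Theorem 4 (main theorem):** Let $n\ge3$ and $r=\lfloor (n-1)/2\rfloor$. For every solution of $AF_r$, the vector $X$ is a convex combination of tours. In particular $SA_r$ is exact.

**Proof:** Put $d=r+1=\lceil n/2\rceil$. Call the ports of $v$ its out-port $v^+$ and in-port $v^-$, with $o^+=s$ and $o^-=t$. Identify the arc $(u,v)$ with the link $u^+v^-$. Put $z(M)=A(M)$ if all links of $M$ are arcs, and $z(M)=0$ otherwise.

If different arcs $e,f$ have the same head or the same tail, then 2.2 for $S=\{e\}$ gives $A(\{e,f\})=0$. By the capacity constraints, $A$ vanishes on every set containing such a pair. Hence 2.2 gives (2.6), and $z$ is a weighting of order $d$.

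By Theorem 3 it remains to show that $z$ is subtour free. By the capacity constraints it is enough to show $A(K)=0$ for each subtour $K$ with $|K|\le d$. Fix an arc $e=(u,v)$ of $K$.

*Case 1: $K$ avoids $o$.* Take $S=K\setminus\{e\}$ and let $W$ be the node set of $K$. Commodity $S$ can enter $W$ only at $v$, and only on arcs other than $e$. Thus 2.2 and 2.3 give $A(S)-A(K)\ge A(S)$, so $A(K)=0$.

*Case 2: $K$ contains $o$ and $|K|\le r$.* Let $W$ be the set of nodes outside $K$, and fix $w\in W$. For $f\in\delta^+(w)$ take $S=(K\setminus\{e\})+f$. Commodity $S$ can enter $W$ only from $u$, and only on arcs other than $e$. As before, $A(K+f)=0$. Summing over $f$ gives $A(K)=0$.

*Case 3: $K$ contains $o$ and $|K|=d$.* Put $B=\emptyset$ for even $n$ and $B=\{e\}$ for odd $n$. Let $H$ be the ports covered by $K\setminus B$, and $H'$ the ports of the nodes outside $K$. Each set has $2(n-d)$ elements. Apply Theorem 1 with $k=n-d=d-|B|$. A matching with $k$ links in $H'$ covers $H'$, so it contains either a link that is not an arc or a subtour avoiding $o$. By Case 1 the right side is zero. The left side has nonnegative terms, one of which is $A(K)$. ∎

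## 4. LOWER BOUND THEOREMS AND PROOFS

For an assignment $M$, put $\chi_M(S)=1$ if $S\subseteq M$ and $\chi_M(S)=0$ otherwise. Let $c_W(M)=|M\cap\delta^-(W)|$. The vector $\chi_M$ satisfies 2.1 and 2.2. Its slack in 2.4 is $c_W(M)-1$ if $S\subseteq M$, and zero otherwise. We use three observations.

**4.1 Perturbation:** Let $\mathcal T$ be a nonempty set of tours and $N$ a linear combination of vectors $\chi_M$. Suppose that every inequality of $SA_r$ violated by $N$ is strict for $\chi_T$ for some $T\in\mathcal T$. Then for small $\varepsilon>0$ the vector
$$\sum_{T\in\mathcal T}\chi_T+\varepsilon N,$$
divided by its value at $\emptyset$, solves $SA_r$. This holds because the constraints other than $A(\emptyset)=1$ are homogeneous and finite in number.

**4.2 Exchange:** Let the assignment $M$ consist of two cycles. An *exchange* replaces an arc $(u,u')$ of the first and an arc $(w,w')$ of the second by $(u,w')$ and $(w,u')$. The result is a tour. If $c_W(M)\ge2$, then among any three different exchanges at least one gives a tour with $c_W\ge2$.

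Indeed, an exchange lowers $c_W$ only when one of the removed arcs enters $W$ and the other leaves it, and then it lowers $c_W$ by one. So an exchange can fail only if $c_W(M)=2$ and each cycle enters and leaves $W$ exactly once. In that case only two exchanges fail.

**4.3 Switch:** Let $n\ge4$, $h=\lfloor n/2\rfloor$ and $q=n-h$. Name the nodes $a_i$ ($i$ modulo $h$) and $b_j$ ($j$ modulo $q$), and let $U$ be the set of the $a_i$. Let $C$ be the cycle of arcs $(a_i,a_{i+1})$, indexed by $i$. Let $C'$ be the cycle of arcs $(b_j,b_{j+1})$, indexed by $j$. Put $M_0=C\cup C'$.

Given an $h\times q$ zero-one matrix $\tau$, form a graph $G_\tau$ by adding to $M_0$, for each $(i,j)$, the arc
$$(a_i,b_{j+1})\ \text{ if }\tau_{ij}=1,\qquad (b_j,a_{i+1})\ \text{ if }\tau_{ij}=0.$$
Every tour of $G_\tau$ has $c_U\ge2$. A tour with $c_U=1$ would arise from $M_0$ by an exchange, and would need both of these arcs for the same $(i,j)$.

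A *switch* consists of rows $i,i'$ and columns $j,j'$ with $\tau_{ij}=\tau_{i'j'}=1$ and $\tau_{ij'}=\tau_{i'j}=0$. It gives the tour
$$b_{j+1}\cdots b_{j'}\ \to\ a_{i+1}\cdots a_{i'}\ \to\ b_{j'+1}\cdots b_j\ \to\ a_{i'+1}\cdots a_i\ \to\ b_{j+1}$$
of $G_\tau$. This tour has $c_U=2$. It contains all of $M_0$ except the arcs $i,i'$ of $C$ and $j,j'$ of $C'$.

**Theorem 5:** For $n\ge4$ and $r=\lfloor n/2\rfloor-2$, the system $SA_r$ is not exact.

**Proof:** Number rows and columns from zero, and let $\tau_{ij}=1$ exactly when $i=j$. Let $\mathcal T$ be the set of switch tours, and take $N=\chi_{M_0}$.

The only inequalities violated by $N$ are those of 2.4 with $S\subseteq M_0$ and $W\in\{U,V\setminus U\}$. Since $|S|\le h-2$, there are two indices $i,i'<h$ that belong to no arc of $S$ in either cycle. The switch on these rows and columns gives a tour containing $S$ with $c_W=2$.

Thus 4.1 gives a solution whose $X$ is supported on $G_\tau$ and has $X(\delta^-(U))<2$. By 4.3 it is not a convex combination of tours. ∎

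For even $n$ this matches Theorem 4. For odd $n$ we gain one more level by perturbing with a difference of two assignments that share a subtour.

**Theorem 6:** For odd $n\ge17$ and $r=(n-3)/2$, the system $SA_r$ is not exact.

**Proof:** Here $q=h+1\ge9$ and $r=h-1$. Regard the row indices $0,\dots,h-1$ as elements of $\mathbb Z_q$. Put $D=\{0,1,4\}$, and let $\tau_{ij}=1$ exactly when $j\in i+D$.

Let $C''$ be the reverse of $C'$, its arc $(b_{j+1},b_j)$ having index $j$. Put $M_1=C\cup C''$ and $G=G_\tau\cup C''$.

Call $(i,j)$ a *rung* if $j\in i+\{1,2,5\}$. Then $\tau_{i,j-1}=1$. Also $\tau_{i,j+1}=0$, because $D+2$ is disjoint from $D$. So $G$ contains $(a_i,b_j)$ and $(b_{j+1},a_{i+1})$, and the exchange of the arcs $i$ and $j$ of $M_1$ gives a tour of $G$. Let $\mathcal T$ consist of these rung tours and the switch tours.

Consider
$$\varphi(X)=h\,X(\delta^-(U))+X(C'').$$
Every tour of $G$ has $\varphi\ge2h$. This is clear if $c_U\ge2$. If $c_U=1$, the tour passes through the nodes $b_j$ consecutively, either along $C'$ or along $C''$. The first is excluded by 4.3, and the second uses $h$ arcs of $C''$.

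All tours in $\mathcal T$ have $\varphi=2h$, while $\varphi(M_0)=0$ and $\varphi(M_1)=q$. It therefore suffices to verify 4.1 for
$$N=\chi_{M_0}-\chi_{M_1},$$
since the resulting $X$ is supported on $G$ and has $\varphi(X)=2h-\varepsilon q/|\mathcal T|<2h$.

We have $c_W(M_0)=c_W(M_1)$ for all $W$, so $N$ violates no inequality with $S\subseteq C$. In a violated inequality, $S$ thus lies in exactly one of $M_0,M_1$. Let $I,J\subseteq\mathbb Z_q$ be the indices of the arcs outside $S$ in $C$ and in the second cycle of that assignment. Then
$$|I|\le q-1,\qquad |J|\le q-1,\qquad |I|+|J|=2q-1-|S|.$$
There are three kinds of violation.

*Case 1: $N(S)<0$, with $S\subseteq M_1$ and $|S|\le h$.* Here $|I|+|J|\ge q$, so $I$ is a nonempty proper subset of $\mathbb Z_q$. Hence $|I+\{1,2\}|\ge|I|+1$, and this set meets $J$. So there is a rung in $I\times J$, and its tour contains $S$.

*Case 2: inequality 2.4, with $S\subseteq M_1$, $|S|\le h-1$ and $c_W(M_1)\ge2$.* Now $|I|+|J|\ge q+1$, so each of $I+1$, $I+2$, $I+5$ meets $J$. This gives three different rungs whose tours contain $S$. By 4.2 one of these tours has $c_W\ge2$.

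*Case 3: inequality 2.4, with $S\subseteq M_0$, $|S|\le h-1$ and $W\in\{U,V\setminus U\}$.* Again $|I|+|J|\ge q+1$, so $|I|,|J|\ge2$. It suffices to find a switch in $I\times J$.

Suppose there is none. Then the sets $(i+D)\cap J$, $i\in I$, form a chain under inclusion. Remove from $I$ an index giving the largest set, and call the rest $I'$. The differences $\pm1,\pm3,\pm4$ are distinct modulo $q$, so two different translates of $D$ share at most one element. Each remaining set in the chain therefore has at most one element, and so does their union. Writing $u=|I'|$, we obtain
$$|I'+D|\le q-|J|+1\le u+1,\qquad 1\le u\le q-2.$$
The size of $I'+\{0,1\}$ is $u$ plus the number of maximal cyclic intervals in $I'$. So $I'$ is a single interval. After a translation, $I'=\{0,\dots,u-1\}$ and $I'+D=\{0,\dots,u\}$. But $I'+4$ has an element outside this set, namely $4$ if $u\le3$, and $u+1$ if $u>3$. This is a contradiction. ∎

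We now return to combinations of two assignments. The next example follows the construction of Cheriyan, Gao, Georgiou and Singla [3]. We include it to show that the hypothesis of [5] is of almost no help.

**Theorem 7:** For $n\ge6$ and $r=\lfloor n/2\rfloor-3$, the system $SA_r$ has a solution whose $X$ is a convex combination of two assignments but is not a convex combination of tours.

**Proof:** First let $n=2h$. Let $M_1$ consist of the arcs $(a_i,a_{i+1})$ and $(b_{i+1},b_i)$, and $M_2$ of the arcs $(a_i,b_i)$ and $(b_i,a_i)$.

In $M_1\cup M_2$ the nodes $a_i,b_{i+1}$ have only the successors $a_{i+1},b_i$. So every assignment in this graph arises from $M_1$ by interchanging these successors for the indices $i$ in some set $R$. If $i,i'$ are different and cyclically consecutive in $R$, then $a_{i+1}\cdots a_{i'}b_{i'}\cdots b_{i+1}$ is a subtour. Hence the only tours are the $h$ exchanges $T_i$ given by $R=\{i\}$. All of them have $c_U=1$.

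Apply 4.1 to these tours with $N=-\chi_{M_1}$. A set $S\subseteq M_1$ with $|S|\le h-2$ lies in some $T_i$, which deals with 2.1. If $|S|\le h-3$, it lies in three of them, and 4.2 deals with 2.4. The resulting solution has
$$X=\frac{(h-1-\varepsilon)M_1+M_2}{h-\varepsilon},\qquad X(\delta^-(U))=\frac h{h-\varepsilon}>1,$$
so $X$ is not a convex combination of tours.

For $n=2h+1$, replace $a_0$ by two nodes, the first taking its entering arcs and the second its leaving arcs. Add the arc from the first to the second to both assignments. The same argument applies. ∎

## 5. APPLICATIONS

### I. The symmetric problem

The symmetric subtour polytope has a variable for each edge of the complete graph. Its constraints are $0\le X\le1$, $X(\delta(v))=2$ for all nodes $v$, and $X(\delta(W))\ge2$ for $\emptyset\ne W\subsetneq V$. Level $r$ uses all the multipliers (2.5), and we again call its variables $A(S)$.

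**Theorem 8:** For $n\ge3$, level $r=\lfloor (n-1)/2\rfloor$ of the symmetric hierarchy is exact.

**Proof:** The multiplied bounds show that $A$ is nonnegative and does not increase when edges are added. For $|S|\le r$ the degree equations give
$$\sum_{e\in\delta(v)\setminus S}A(S+e)=(2-\deg_S v)A(S). \tag{5.1}$$
In particular, $A$ vanishes on sets with three edges at one node.

It also vanishes on each subtour $K$ with $|K|\le r+1$. The degree and cut constraints imply that the edges inside the node set of $K$ have total value at most $|K|-1$. Multiplying this inequality by the variables of all but one edge of $K$ gives $A(K)\le0$.

For a matching $M$ of ports, put $z(M)=0$ if its multigraph has a loop or parallel links. Otherwise let $S$ be its edge set and $\nu$ the number of nodes it meets, and put
$$z(M)=2^{-\nu}A(S).$$

We check (2.6) in the second case, the first being immediate. Take an uncovered port at $v$ and an edge $vw\notin S$. If $\deg_Sw=0$, there are two choices of port at $w$, and meeting $w$ contributes a factor $1/2$. If $\deg_Sw=1$, there is one choice and no such factor. If $\deg_Sw=2$, there is no choice and $A(S+vw)=0$. The node $v$ contributes the factor $1/(2-\deg_Sv)$. So the left side of (2.6) is
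$$\frac{2^{-\nu}}{2-\deg_Sv}\sum_{e\in\delta(v)\setminus S}A(S+e),$$
which equals $z(M)$ by (5.1).

Thus $z$ is a subtour free weighting of order $\lceil n/2\rceil$, and Theorem 3 applies. Each edge $e$ corresponds to four links of weight $X_e/4$, of which a tour uses at most one. The random tour therefore uses $e$ with probability $X_e$. ∎

**Theorem 9:** For all sufficiently large $n$, level $\lfloor n/2\rfloor-2$ of the symmetric hierarchy is not exact.

**Proof:** Take the cycles $C,C'$ of 4.3 without directions, and put $M_0=C\cup C'$. Call the edges $a_ib_j$ *cross edges*. Say that $a_ib_j$ *conflicts* with the four edges $a_{i\pm1}b_{j\pm1}$.

Mark each cross edge independently with probability $1/2$. Let $F$ consist of the marked edges that conflict with no marked edge. In a tour of $M_0\cup F$ with only two cross edges, those edges would conflict. So every tour of this graph has at least four. We show that for large $n$ some choice of $F$ has the following property.

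(∗) For all $S\subseteq M_0$ and all sets $Z$ of cross edges with $|S|+|Z|\le h-2$, some tour of $M_0\cup F$ with exactly four cross edges contains $S$ and avoids $Z$.

This is enough. The only inequalities violated by $\chi_{M_0}$ are those of the cut $\delta(U)$ with a multiplier (2.5) having $S\subseteq M_0$ and $Z\cap M_0=\emptyset$. By (∗), each is strict for a tour with four cross edges. The argument of 4.1 then gives a solution supported on $M_0\cup F$ with $X(\delta(U))<4$.

To prove (∗), suppose that $|S\cap C'|\le|S\cap C|$. The other case is the same with the cycles interchanged, since we use only that each has at least $h$ edges. Put $k=|S\cap C'|+|Z|$. Then $C\setminus S$ contains a set $I$ of $k+2$ edges, and $|C'\setminus S|\ge h/2$.

From $I$ form at least $(k+1)/2$ disjoint pairs of edges. From $C'\setminus S$ choose greedily at least $h/10$ edges whose indices are at cyclic distance at least three from each other, and form $\lfloor h/20\rfloor$ disjoint pairs of them.

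A *trial* consists of one pair $i,i'$ from $C$ and one pair $j,j'$ from $C'$. It deletes these four edges from $M_0$ and inserts
$$a_ib_j,\quad a_{i'}b_{j+1},\quad a_{i'+1}b_{j'},\quad a_{i+1}b_{j'+1}$$
if $i'\ne i\pm1$. Otherwise we may take $i'=i+1$, and it inserts
$$a_{i+1}b_j,\quad a_{i+1}b_{j+1},\quad a_ib_{j'},\quad a_{i+2}b_{j'+1}.$$
In either case the result is a tour containing $S$, and no two inserted edges conflict. The trial *succeeds* if all four lie in $F$. Success depends on at most 20 marks and has probability at least $2^{-20}$.

A node is within distance one of an end of at most four edges of its cycle. So each mark is relevant to at most 16 trials. Discard the at most $16k$ trials that insert an edge of $Z$. For large $h$, at least $(k+1)h/50$ trials remain. Among them we can choose greedily a fraction of at least $1/320$ that depend on disjoint sets of marks. The probability that all of these fail is at most $e^{-\gamma(k+1)h}$, with an absolute constant $\gamma>0$.

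The trials can be chosen to depend only on $I$, $S\cap C'$ and $Z$. These sets are determined by their union, which has $2k+2$ edges, so there are at most $n^{4(k+1)}$ possibilities. Counting both orders of the cycles, (∗) fails with probability at most
$$2\sum_{k\ge0}\big(n^4e^{-\gamma h}\big)^{k+1},$$
which is less than one for large $n$. ∎

### II. The algorithm of Claus

The algorithm proposed in [5] introduces commodities with more and more arcs. By Theorem 4, those with at most $\lfloor (n-1)/2\rfloor$ arcs always suffice to raise the linear programming bound to the length of an optimal tour. For example, level two is exact for every problem with at most six nodes, and level three for every problem with at most eight.

For even $n\ge4$ and odd $n\ge17$, commodities of this size are needed in the worst case. Separate the point of Theorem 5 or 6 from the convex hull of the tours by a cost vector. Adding a large constant to every arc cost preserves the separation and makes the costs satisfy the triangle inequality. These statements concern the highest level needed, and do not bound the number of linear programs solved within a level.

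## 6. CONCLUSIONS

For even $n\ge4$ and odd $n\ge17$, the first exact level of both the arc flow formulation and the directed Sherali–Adams hierarchy is $\lfloor (n-1)/2\rfloor$. For sufficiently large even $n$ the symmetric hierarchy has the same rank. For $n\ge6$ and any $k\ge2$, the first level at which all feasible combinations of at most $k$ assignments are combinations of tours lies between $\lfloor n/2\rfloor-2$ and $\lfloor (n-1)/2\rfloor$.

For the directed problem with odd $n$ from 5 to 15, and for the symmetric problem with large odd $n$, our bounds leave the two values $(n-3)/2$ and $(n-1)/2$. We have not decided between them.

## REFERENCES

[1] R. Bellman, Dynamic programming treatment of the travelling salesman problem, *J. ACM* 9 (1962), 61–63.

[2] G. Braun, J. Brown-Cohen, A. Huq, S. Pokutta, P. Raghavendra, A. Roy, B. Weitz and D. Zink, The matching problem has no small symmetric SDP, *Math. Programming* 165 (2017), 643–662.

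[3] J. Cheriyan, Z. Gao, K. Georgiou and S. Singla, On integrality ratios for asymmetric TSP in the Sherali–Adams hierarchy, *Math. Programming* 159 (2016), 1–29; arXiv:1405.0945.

[4] K. K. H. Cheung, On Lovász–Schrijver lift-and-project procedures on the Dantzig–Fulkerson–Johnson relaxation of the TSP, *SIAM J. Optim.* 16 (2005), 380–399.

[5] A. Claus, An arc flow formulation for the travelling salesman problem, Working Paper 1949-87, Sloan School of Management, MIT, 1987.

[6] W. Cook and S. Dash, On the matrix-cut rank of polyhedra, *Math. Oper. Res.* 26 (2001), 19–30.

[7] G. B. Dantzig, D. R. Fulkerson and S. M. Johnson, Solution of a large-scale traveling-salesman problem, *Oper. Res.* 2 (1954), 393–410.

[8] Y. Gurevich and S. Shelah, Expected computation time for Hamiltonian path problem, *SIAM J. Comput.* 16 (1987), 486–502.

[9] M. Held and R. M. Karp, A dynamic programming approach to sequencing problems, *J. SIAM* 10 (1962), 196–210.

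[10] L. Lovász and A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, *SIAM J. Optim.* 1 (1991), 166–190. (The source of the matrix cuts studied in [4], [6] and [13].)

[11] T. Rothvoss, The matching polytope has exponential extension complexity, *J. ACM* 64 (2017), Article 41.

[12] H. D. Sherali and W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* 3 (1990), 411–430.

[13] T. Watson, Lift-and-project integrality gaps for the traveling salesperson problem, arXiv:1107.1265.
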